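# Clustering Heavy-Tailed Time Series: Is One Bad Day Enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering assets by their correlations is consistent, but simulations show slow convergence when the Pearson coefficient is applied to Student returns. This paper determines the rate. With $\nu>2$ degrees of freedom, the probability of missing the clusters is asymptotic to a constant times $T^{1-\nu/2}$, and the constant measures the damage that one day can do. For $N$ assets in a fixed number of large clusters, it grows like $(\log N)^{\nu/2}$ for Single Linkage. For Average Linkage and the Ward method it stays bounded: both survive a day that pushes some correlations between clusters arbitrarily close to 1.

## 1 Introduction

Grouping assets that move together is a common first step in the study of a market [Mantegna, 1999]. Marti et al. [2016a] asked how many days of returns this step requires. They introduced the Hierarchical Correlation Block Model (HCBM) and proved consistency from separability conditions that hold once every correlation is well estimated. Their simulations with Student returns show that the Pearson coefficient converges slowly (see also [Marti et al., 2016b]). They also find Single Linkage slower than Average Linkage, and point out that their theory cannot tell the two apart.

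Later guarantees assume light tails or well-separated clusters. Bunea et al. [2020] obtain minimax rates for clustering sub-Gaussian variables. Ghoshdastidar et al. [2019] find the signal that Single Linkage needs under independent Gaussian noise on the similarities. Großwendt et al. [2019] show that the Ward method recovers balanced clusters whose centers are far apart relative to their radii. Shao and Zhou [2014] study the largest sample correlation for independent and $m$-dependent variables. None of these results covers a day on which the volatility of all assets is extreme, although one such day is known to reshape empirical asset trees [Onnela et al., 2003].

In this work, we ask how large one day must be to break each algorithm. For Single Linkage, a share of order $1/\log N$ of the variance of the sample is enough. Average Linkage and the Ward method withstand a constant share. This decides the convergence rates in the Student model. As $T\to\infty$, the failure probability is asymptotic to $c_\nu V\,T^{1-\nu/2}$, where for large $N$
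$$V_{\rm Single}\sim(\kappa\log N)^{\nu/2},\qquad V_{\rm Average}\asymp1,\qquad V_{\rm Ward}\asymp1,$$
with explicit $c_\nu$ and $\kappa$. For $\nu=3$ and at high confidence, Single Linkage therefore needs time series longer by a factor of order $(\log N)^3$. We also obtain its limit law when $N$ and $T$ grow together.

The reduction to one day applies the large deviation theory of Hult et al. [2005]. The main work is in Section 3, where we follow Average Linkage and the Ward method through configurations in which the clusters touch.

## Notations

- $X_i^t$ is the return of asset $i\le N$ on day $t\le T$.
- $\hat C=T^{-1}\sum_t(X^t-\bar X)(X^t-\bar X)^\top$, and $\hat R$ is the associated Pearson correlation matrix.
- $\|\cdot\|_\infty$ is the largest absolute entry.
- Sets of assets $A,B$ have sizes $a,b$. A set is *pure* if it lies in one block.
- Given values $y_i$ and a function $\psi$, we write $\psi_i=\psi(y_i)$, and $\psi_A$ for the mean of $\psi_i$ over $A$.
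- Constants may depend on the model parameters, but never on $N$, $T$ or the block sizes. In $O(\varepsilon)$, $O(\delta)$ and $O(\xi)$ they do not depend on the small parameter shown.

## 2 The Block Model with Student Returns

### 2.1 The model

We fix $K\ge2$ and $\gamma>0$, and consider $K$ blocks of sizes $n_k\ge\gamma N$. Let $(\rho_{kl})$ be a positive semidefinite $K\times K$ matrix with nonnegative entries such that
$$\rho_{kk}=\rho<1,\qquad \rho_0:=\max_{k\ne l}\rho_{kl}<\rho .$$
Two distinct assets in blocks $k$ and $l$ have correlation $\rho_{kl}$. This defines a correlation matrix $\Sigma$, and allows any hierarchy above the blocks. We put
$$\sigma^2=1-\rho,\qquad\beta=\rho-\rho_0,\qquad\kappa=2\sigma^4/\beta .$$

A vector $G\sim\mathcal N(0,\Sigma)$ can be written $G_i=F_k+\sigma Z_i$ for $i$ in block $k$. Here $F$ is Gaussian with covariance $(\rho_{kl})$, and the $Z_i$ are independent standard Gaussians, independent of $F$. The daily returns are independent copies of
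$$X=\sqrt W\,G,\qquad W=(\nu-2)/\chi^2_\nu,\qquad\nu>2,$$
with $W$ independent of $G$. This is the Student distribution simulated in [Marti et al., 2016a], where $\nu=3$. Put
$$\alpha=\nu/2,\qquad c_\nu=(\alpha-1)^\alpha/\Gamma(\alpha+1).$$
Then $W$ has mean 1 and density $c_\nu\alpha w^{-\alpha-1}\exp(-(\alpha-1)/w)$. In particular $\mathbf P(W>w)\le c_\nu w^{-\alpha}$, with asymptotic equality.

### 2.2 Correlations after one bad day

A day with return $\sqrt T\,x$ adds $xx^\top$ to the covariance. Let $R(x)$ be the correlation matrix of $\Sigma+xx^\top$. We write $x_i=\sinh y_i$, call $y_i$ the *value* of asset $i$, and define
$$u=1/\cosh,\qquad v=\tanh,\qquad m=(\sqrt\rho\,u,\ v),\qquad e=1-|m|^2=\sigma^2u^2 .$$
Then $R_{ij}(x)=\Sigma_{ij}u_iu_j+v_iv_j$. From $u^2+v^2=1$, $u'=-uv$ and $v'=u^2$ we get
$$|u'|\le u,\qquad |m'|\le u,\qquad(\log e)'=-2v,\qquad|R_{ij}(x)-\Sigma_{ij}|\le|y_i|+|y_j|.\tag{1}$$
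Two assets with large values of the same sign have correlation near 1, whatever their blocks.

## 3 Clustering Methods

### 3.1 Algorithms of interest

Given a correlation matrix $R$, we use the distances $d_{ij}=1-R_{ij}$. Each algorithm repeatedly merges two clusters of least cost $D(A,B)$:

- for Single Linkage, $D(A,B)$ is the minimum of $d_{ij}$ over $A\times B$;
- for Average Linkage, it is the mean;
- for the Ward method, it is $\frac{ab}{a+b}|\bar Y_A-\bar Y_B|^2$, where the $Y_i$ are unit vectors with Gram matrix $R$.

The successive merge costs, or *heights*, are nondecreasing for all three. An algorithm *succeeds* if its partition into $K$ clusters is the partition into blocks. We write $p_{\mathcal A}(N,T)$ for the probability that algorithm $\mathcal A$ fails on $\hat R$.

For disjoint pure sets $A,B$ in blocks $k,l$, put
$$\Delta(A,B)=|m_A-m_B|^2+2(\rho-\rho_{kl})u_Au_B,\qquad f(A)=1-|m_A|^2\ge e_A .$$
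On $R(x)$, expanding the definitions gives
$$D_{\rm Average}(A,B)=\tfrac12\big(f(A)+f(B)+\Delta(A,B)\big),\tag{2}$$
$$D_{\rm Ward}(A,B)=\frac{ab}{a+b}\Big(\frac{e_A}a+\frac{e_B}b+\Delta(A,B)\Big).\tag{3}$$
In particular $1-R_{ij}(x)\ge(e_i+e_j)/2$ for $i\ne j$. We also have
$$\Delta(A,B)\ge\beta(u_A^2+u_B^2)\qquad\text{if }k\ne l.\tag{4}$$

### 3.2 Separability conditions

#### Small perturbations

We begin with a condition of the usual kind. Its Ward part is in the spirit of the balanced case of [Großwendt et al., 2019].

**Proposition 1.** *If $\|R-\Sigma\|_\infty\le\varepsilon_0:=\beta\gamma/7$, all three algorithms succeed on $R$.*

*Proof.* Every distance within a block is smaller than every distance between blocks. This is condition (S1) of [Marti et al., 2016a], and it is preserved by taking minima or means.

For the Ward method, pure sets satisfy
$$\Big|D(A,B)-\sigma^2-\tfrac{2ab}{a+b}(\rho-\rho_{kl})\Big|\le\tfrac{4ab}{a+b}\varepsilon_0 .$$
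Suppose all clusters are pure and some block is incomplete. Merging $A$ and $B$ from different blocks, with $a\le b$, costs at least $\sigma^2+a(\beta-2\varepsilon_0)$. If $A$ is not a whole block, merging it within its block costs at most $\sigma^2+4\varepsilon_0a$. If it is a whole block, any merge within a block costs at most $\sigma^2+4\varepsilon_0N\le\sigma^2+4\varepsilon_0a/\gamma$. In both cases a cheaper merge exists. $\square$

#### Average Linkage

Our next condition allows arbitrarily large values. It only asks that they thin out quickly. Within a block, let $M(y)=\#\{i:y_i\ge y\}$.

**Definition 1 (Thin tails).** The vector $x$ satisfies (C1) with parameter $\varepsilon$ if, in every block, both the values $y_i$ and the reflected values $-y_i$ satisfy
$$\sum_i(y_i-y)_+\le\varepsilon M(y)\qquad\text{for all }y\ge0.\tag{C1}$$

**Proposition 2 (Separability condition for Average Linkage).** *There is $\varepsilon>0$ with the following property. If $x$ satisfies (C1), Average Linkage succeeds on any symmetric distances such that*
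$$(1-\varepsilon)(1-R_{ij}(x))\le d_{ij}\le(1+\varepsilon)(1-R_{ij}(x)).$$

The idea is that each block gathers its extreme assets into clusters whose means move toward the center fast enough to stay clear of the other blocks.

*Proof.* Put $\tau_*=\beta/16$ and $h_*=e(\tau_*)<\sigma^2$. Take $\delta$ small and $\varepsilon\le\delta^2$. For $0<h\le h_*$, let $\tau(h)\ge\tau_*$ solve $e(\tau(h))=h$. The clusters *at height $h$* are those left after all merges of cost at most $h$. Consider the statement:

> $\mathcal H(h)$: Every cluster at height $h$ is pure. Unless it is a singleton with $e_i>h$, its values have one sign, they satisfy $|y_i|\ge\tau(h)-1$, and the mean of $\big||y_i|-\tau(h)\big|$ is at most $\delta$.

It holds for small $h$. We show that $\mathcal H(h)$ implies $\mathcal H(h')$ for $h'=(1+\delta)h\le h_*$, which gives $\mathcal H(h_*)$ by induction. Write $\tau=\tau(h)$ and $\tau'=\tau(h')$. On $[\tau_*/2,\infty)$ the slope of $\log e$ lies between two negative constants, so $\tau-\tau'=O(\delta)$. Call the clusters at height $h$ *parts*.

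*Step 1: merges up to height $h'$ are local.* By $\mathcal H(h)$ and (1), every part $P$ has $e_P\ge(1-O(\delta))h$, and so does every union of parts. Since $D(A,B)\ge(1-\varepsilon)(e_A+e_B)/2$, there is a constant $C\ge1$ such that singletons with $e_i>(1+C\delta)h$ do not merge by height $h'$. Call all other parts, and their unions, *active*.

In an active part, all $|y_i|$ are at least $\tau-1$ and the mean of $\big||y_i|-\tau\big|$ is $O(\delta)$. By (1), an active set $A$ with positive values therefore has
$$u_A=(1+O(\delta))\sqrt h/\sigma,\qquad|m_A-m(\tau)|=O(\delta\sqrt h),$$
and symmetrically for negative values.

By (2) and (4), merging pure one-signed active sets from different blocks costs at least $(1-O(\delta))(1+\beta/\sigma^2)h>h'$. Merging sets of opposite signs costs at least $(1-\varepsilon)\sigma^2>h'$. So clusters remain pure and one-signed.

From now on we fix a block and the positive sign. Between active assets, $1-R_{ij}(x)\le u_i^2+u_j^2=O(h)$. Hence (2) gives, for active clusters,
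$$D(A,B)=\tfrac12\big(f(A)+f(B)\big)+O(\delta^2h).\tag{5}$$

*Step 2: a non-singleton cluster $B$ at height $g\le h'$ has $f(B)\le g/(1-\varepsilon)$.* The mean of $d_{ij}$ over distinct pairs in $B$ is a weighted mean of merge costs, so it is at most $g$. Now $f(B)$ is a weighted mean of two numbers: the mean of $1-R_{ij}(x)$ over these pairs, and $e_B$. The second is no larger than the first, and the bound follows.

*Step 3: at every height $g\in[h,h']$, each active cluster satisfies*
$$f(A)\ge g-O(\delta^2h).\tag{6}$$
Suppose that $f(A)<g-C'\delta^2h$ with $C'$ large. All costs at height $g$ exceed $g$. By (5), every other active cluster $B$ then has $f(B)>g/(1-\varepsilon)$. By Step 2 it is a singleton, with value below $\tau(g)$. So $A$ contains all values $y_i\ge\tau(g)$. By (C1), the mean of $(y_i-\tau(g))_+$ over $A$ is at most $\varepsilon$. Then (1) gives $f(A)\ge e_A\ge(1-2\varepsilon)g$, a contradiction.

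*Step 4: the clusters concentrate again.* A singleton $j$ merged at cost $g\in(h,h']$ joins a union of clusters that were present just below height $g$. By concavity of $1-|m|^2$, this union satisfies (6). So (5) gives $e_j\le h'+O(\delta^2h)$.

Let $A$ be a cluster at height $h'$, other than a singleton with $e_i>h'$. By the last bound and Step 2, its parts satisfy $f(P)\le h'+O(\delta^2h)$. Its non-singleton parts even satisfy $f(P)\le h'-\delta h/2$. Weighting the parts by their sizes, we also have
$$\operatorname{mean}f(P)=f(A)-\operatorname{mean}|m_P-m_A|^2\ge h'-O(\delta^2h).$$
It follows that $\operatorname{mean}|f(P)-h'|=O(\delta^2h)$.

Within each part, the mean of $|y_i-\tau'|$ is $O(|f(P)-h'|/h)$. For a singleton this follows from the slope of $\log e$. For any other part, that mean is $O(\delta)$ while $|f(P)-h'|\ge\delta h/2$. So the mean of $|y_i-\tau'|$ over $A$ is $O(\delta^2)$, which is at most $\delta$. This proves $\mathcal H(h')$.

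At height $h_*$, all clusters are pure and have mean $|y_i|$ at most $2\tau_*$. By (1), their costs are within $4\tau_*+2\varepsilon<\beta/2$ of $1-\rho_{kl}$. All costs within blocks are now below all costs between blocks, and further averaging preserves this. $\square$

#### Ward method

The Ward cost depends on cluster sizes, so we need some control of the local density of the values. We assume here that the values are distinct and nonzero.

**Definition 2 (Regular intervals).** Fix a block. An interval $I\subset[0,\infty)$ of length $\ell\le1$ is *regular with intensity $\lambda>0$* if every subinterval $J$ of length at least $\varepsilon\ell^2$ contains between $\lambda|J|$ and $24\lambda|J|$ values.

The vector $x$ satisfies (C2) if the following holds in every block, for the values and for the reflected values: for each value $y\ge2\varepsilon$, the interval $[y-\varepsilon,y)$ contains a regular interval with
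$$M(y)\le\varepsilon\lambda\ell^3.\tag{C2}$$

We first run the Ward method on a single block of $R(x)$. Let the height $h$ increase continuously from 0, each merge being made when $h$ reaches its cost. Give a current cluster the squared radius
$$r(A)=(h-e_A)/a,$$
which may be negative. By (3), current clusters satisfy
$$\Delta(A,B)\ge r(A)+r(B),\qquad\text{with equality when they merge.}\tag{7}$$
At a merge,
$$(a+b)^2\,r(A\cup B)=a^2r(A)+b^2r(B).\tag{8}$$

Ward clusters of points on a line are intervals [Großwendt et al., 2019, Lemma 7]. The next lemma extends this fact to our geometry.

**Lemma 1.** *Within a block, every cluster consists of consecutive values, and only singletons can have $r<0$.*

*Proof.* At a merge, $r(A)+r(B)\ge0$. If $r(B)<0$, then $b=1$ by induction, and (8) gives $r(A\cup B)\ge0$. Since $r$ increases with $h$, the second claim follows.

Write $(u,v)=(\cos\theta,\sin\theta)$ with $|\theta|<\pi/2$. A chord of the curve $m$ has direction $(-\sqrt\rho\sin\phi,\cos\phi)$, where $\phi$ is its middle angle. Two consecutive chords have $|\phi-\phi'|<\pi/2$, so their directions have scalar product
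$$\rho\cos(\phi-\phi')+\sigma^2\cos\phi\cos\phi'>0 .$$
Thus $\langle m_j-m_i,m_k-m_j\rangle>0$ whenever $y_i<y_j<y_k$. This expression is affine in $m_i$ and in $m_k$, and concave in $m_j$. For clusters in the order $A<B<B'$ we obtain
$$\Delta(A,B')>\Delta(A,B)+\Delta(B,B').$$

Suppose that $A$ and $B'$ are the first non-adjacent clusters to merge. Then (7) gives $r(B)<0$, $r(B)<r(A)$ and $r(B)<r(B')$. So $B$ is a singleton and $h<e_B\le\sigma^2$.

A one-signed set satisfies $e_A+av_A^2\ge\operatorname{mean}(\sigma^2u_i^2+v_i^2)\ge\sigma^2$. By (3), merging sets of opposite signs therefore costs at least $\sigma^2$. Hence $A,B,B'$ have the same sign, say positive. Then $e_A>e_B>h$, so $A$ is a singleton with $r(A)<r(B)$, a contradiction. $\square$

Next we show that a cluster cannot cross a densely populated interval through a sequence of cheap merges.

**Lemma 2.** *Let $\varepsilon$ be small enough, let $I$ be a regular interval, and put $w=\inf_Iu$. No cluster formed at a height $h\le\varepsilon\lambda\ell^3w^2$ contains all the values in $I$.*

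*Proof.* Suppose that such a cluster exists, and consider the merges up to its formation. On $I$ we have $w\le u\le3w$, and subintervals without values are shorter than $\varepsilon\ell^2$. The *width* of a cluster is the length of the intersection of its convex hull with $I$. A cluster $A$ of width at least $\omega\ell$, where $\omega\ge2\varepsilon$, has two properties:

(a) $r(A)\le\varepsilon\ell^2w^2/\omega$.

(b) If $B$ is adjacent to $A$ and has a value in $I$, then $\Delta(A,B)\ge c_1\omega^2\ell^2w^2$, where $c_1>0$ depends only on $\rho$.

Property (a) holds because $a\ge\lambda\omega\ell$. For (b), start at the endpoint of $A$ that faces $B$, and compare the two successive intervals of length $\omega\ell/2$ inside the hull of $A$. By regularity, at least $1/25$ of $A$ lies at distance at least $\omega\ell/2$ from that endpoint. The function $\psi=v-u$ satisfies $\psi'\ge u$ on $[0,\infty)$ and $\psi\le\psi(0)$ on $(-\infty,0]$. So $|\psi_A-\psi_B|\ge\omega\ell w/50$. Since $|\psi_A-\psi_B|^2\le(1+1/\rho)\Delta(A,B)$, (b) follows.

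Put $c_2=c_1/100$, fix $\omega\le1/20$ with $81\omega^2<c_2$, and take $\varepsilon$ small in terms of these constants.

Let $A_0$ be the first cluster of width at least $\ell/8$. Its width is at most $\ell/4+\varepsilon\ell$. On one side, it therefore leaves uncovered a part of $I$ of length at least $\ell/3$. Consider the first merge of a cluster $A\supseteq A_0$ with a cluster $B$ on that side. By (7), (a) and (b),
$$r(B)\ge(c_1/64-8\varepsilon)\ell^2w^2\ge c_2\ell^2w^2 .$$
By (a), $B$ has width less than $\omega\ell$. So $B$ lies in $I$, and on its far side it has a neighbor $B'$ with a value in $I$.

We claim that $r(B')\ge0$. By Lemma 1 we may assume that $B'$ is a singleton. Its value is within $b\varepsilon\ell^2$ of every value of $B$, and $|e'|\le18w^2$ on $I$. Hence
$$e_{B'}\le e_B+18b\varepsilon\ell^2w^2\le e_B+b\,r(B)=h,$$
which proves the claim.

Now (7) gives $\Delta(B,B')\ge c_2\ell^2w^2$. If $B'$ had width less than $\omega\ell$, then $B\cup B'$ would lie in a subinterval of $I$ of length $3\omega\ell$. This would give $\Delta(B,B')\le81\omega^2\ell^2w^2$, which is too small. So $B'$ has width at least $\omega\ell$.

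The gap between $B$ and $B'$ must later be closed, by a merge of two clusters that both have width at least $\omega\ell$. By (7), (a) and (b), this requires $c_1\omega^2\le2\varepsilon/\omega$, which is false for small $\varepsilon$. $\square$

**Proposition 3 (Separability condition for the Ward method).** *There is $\varepsilon>0$ such that, if $N\ge1/\varepsilon$ and $x$ satisfies (C1) and (C2), the Ward method succeeds on $R(x)$.*

*Proof.* By (C1), the mean of $|y_i|$ in each block is at most $\varepsilon$. By (3), every merge within a block costs at most
$$1+\sum_i|m_i-m(0)|^2\le1+2\sum_i|y_i|\le3\varepsilon N .$$
We prove that, in the run on any one block, all current clusters satisfy
$$r(A)<\beta u_A^2\qquad\text{for }h\le3\varepsilon N.\tag{9}$$
This is enough. If the first merge across blocks came before all blocks were complete, its cost would be some $h\le3\varepsilon N$. But (4) and (9) give $\Delta(A,B)>r(A)+r(B)$ at that height, which means $D(A,B)>h$.

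Inequality (9) holds at $h=0$, and merges preserve it by (8). At its first failure, some cluster therefore has $r(A)=\beta u_A^2$.

Call the point of the convex hull of a cluster that is closest to 0 its *foot*. By Lemma 1, a cluster consists of the values met first when moving away from 0 starting at its foot $y$. By (C1), their mean distance to $y$ is at most $\varepsilon$. By (1), the means of $m$, $u$ and $e$ over the cluster are within $\varepsilon u(y)$, $\varepsilon u(y)$ and $2\varepsilon u(y)^2$ of their values at $y$.

Let $y$ be the foot of $A$, with $y\ge0$ by symmetry. We find another cluster $B$ whose foot is within $4\varepsilon$ of $y$.

- If $y\ge2\varepsilon$, take the regular interval given by (C2). We have $h=e_A+\beta au_A^2\le M(y)u(y)^2\le\varepsilon\lambda\ell^3w^2$. By Lemma 2, the cluster $B$ just below $A$ does not contain all the values in that interval. Its foot thus lies in $[y-\varepsilon,y)$.
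- If $y<2\varepsilon$, then $a\le h/(\beta u_A^2)=O(\varepsilon N)$, so $A$ is less than half of its block. At least half of the block has $|y_i|\le2\varepsilon$. Let $B\ne A$ contain one of these values.

In both cases $\Delta(A,B)=O(\varepsilon^2u(y)^2)$ and $e_B\le e_A+O(\varepsilon u(y)^2)$. Since $h>e_A$, we get $r(B)\ge-O(\varepsilon u(y)^2)$. As $r(A)\ge\beta(1-\varepsilon)^2u(y)^2$, this contradicts (7) for small $\varepsilon$. $\square$

## 4 Rates of Convergence

### 4.1 The separability conditions are likely

**Lemma 3.** *For each $\varepsilon\in(0,1/2)$ there are $s_0,c>0$ with the following property. For large $N$, there is an event $\mathcal G$, depending only on $Z$, with $\mathbf P(\mathcal G)\ge1-N^{-c}$. On $\mathcal G$, the vector $x=\sqrt s\,G$ satisfies (C1) and (C2) whenever $0<s(1+\|F\|_\infty)^2\le s_0$.*

*Proof.* Fix a block $k$ of size $n$, take $\xi$ small relative to $\varepsilon$, and put $L=\sqrt{2\log n}$. Let $\varphi$ and $\Phi$ be the standard Gaussian density and measure. The event $\mathcal G$ requires, in each block, that

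- $\max_i|Z_i|\le(1+\xi)L$;
- every interval $J$ with $n\Phi(J)\ge n^{\xi/2}$ contains between $n\Phi(J)/2$ and $2n\Phi(J)$ of the $Z_i$.

The first requirement fails with probability at most $2n^{-2\xi}$. For the second, cut the line into cells of equal probability close to $n^{\xi/2-1}/20$ and apply the Chernoff bound to each cell.

By symmetry we treat only the unreflected values. Put $z_1=(1-\xi)L$, so that $n\varphi(z_1)\ge n^\xi$ for large $n$. The values are $y(Z_i)$, where $y(z)=\operatorname{arsinh}(\sqrt s(F_k+\sigma z))$. For $s_0\le1$,
$$y'(z)=\sigma\sqrt s\,u(y(z))\le\min(\sqrt s,\ 2/|z|).$$
In particular $y$ varies by $O(\xi)$ on $[z_1,(1+\xi)L]$.

*Condition (C1).* A threshold $y(z)\ge0$ has $z\ge-|F_k|/\sigma$. If $z\ge z_1$, every excess over it is $O(\xi)$. Otherwise the mean excess is at most
$$O(\xi)+\sqrt s\int_z^{z_1}\frac{\#\{Z_i\ge\zeta\}}{\#\{Z_i\ge z\}}\,d\zeta\le O(\xi)+4\sqrt s\;\mathbf E[Z_1-z\mid Z_1\ge z].$$
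The expectation is at most $1+|F_k|/\sigma$. So the mean excess is at most $\varepsilon$ for small $\xi$ and $s_0$.

*Condition (C2).* Let $y(z)\ge2\varepsilon$ be a value, and define $z_0$ by $y(z_0)=y(z)-\varepsilon$. Assume $\sqrt{s_0}\le\varepsilon/2$. For $\zeta\ge z_0$ we then have $\sigma\sqrt s\,\zeta\ge\frac12\sinh y(\zeta)$. Hence $y'(\zeta)\ge\varepsilon/(4\zeta)$ and $z_0\ge\varepsilon/(2\sqrt{s_0})$. We can make $z_0$ as large as we wish by decreasing $s_0$.

The bound $y'(\zeta)\le2/\zeta$ gives $z\ge z_0\exp(\varepsilon/2)$. As $z\le(1+\xi)L$, the point $z_2=z_0\exp(\varepsilon/4)$ satisfies $z_0+1/z_0\le z_2\le\min(z,z_1)$.

Take $I=y([z_0,z_0+1/z_0])$. Its length satisfies $\varepsilon/(8z_0^2)\le\ell\le2/z_0^2<\varepsilon$. On this range, $\varphi$ varies by a factor at most 3 and $y'$ by a factor at most 2. Let $\lambda$ be $n/2$ times the least density of $y(Z_1)$ on $I$. Then $\lambda\ell\ge c'n\varphi(z_0)/z_0$ for an absolute constant $c'>0$. In particular $\lambda\varepsilon\ell^2\ge n^{\xi/2}$ for large $n$, so $I$ is regular with intensity $\lambda$. Finally,
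$$M(y(z))\le2n\varphi(z_2)\le2n\varphi(z_0)\exp(-\varepsilon z_0^2/4),\qquad\varepsilon\lambda\ell^3\ge\frac{c'\varepsilon^3n\varphi(z_0)}{64z_0^5}.$$
This gives (C2) when $z_0$ is large. $\square$

### 4.2 A fixed number of assets

We use the following form of the principle of one big jump. Call a Borel set *admissible* for a measure $\mu$ if it is bounded away from 0 and its boundary is $\mu$-null.

**Theorem 1 ([Hult et al., 2005], Lemma 2.1 and Remark 2.3).** *Let $U_t$ be i.i.d. centered random vectors and let $\alpha>1$. Let $\mu$ be a nonzero measure that is finite on sets bounded away from 0. If $T^\alpha\,\mathbf P(U_1/T\in\mathcal B)\to\mu(\mathcal B)$ for all admissible $\mathcal B$, then for the same sets*
$$T^{\alpha-1}\,\mathbf P\Big(T^{-1}\sum_{t\le T}U_t\in\mathcal B\Big)\to\mu(\mathcal B).$$

**Theorem 2 (One day decides the rate).** *Fix $N>K$ and let $\mathcal A$ be one of the three algorithms. As $T\to\infty$,*
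$$p_{\mathcal A}(N,T)\sim c_\nu V_{\mathcal A}\,T^{1-\alpha},\qquad V_{\mathcal A}=\int_0^\infty\mathbf P\big(\mathcal A\text{ fails on }R(\sqrt s\,G)\big)\,\alpha s^{-\alpha-1}ds,$$
*and $0<V_{\mathcal A}<\infty$.*

*Proof.* By dominated convergence in the density of $W$, Theorem 1 applies to $U_t=X^t(X^t)^\top-\Sigma$, with
$$\mu(\mathcal B)=c_\nu\int_0^\infty\mathbf P(sGG^\top\in\mathcal B)\,\alpha s^{-\alpha-1}ds .$$
Choose $j$ with $\max(2,\nu-2)<j<\nu$. Rosenthal's inequality gives $\mathbf P(|\bar X|>\varepsilon)=O(T^{-j/2})=o(T^{1-\alpha})$ for each fixed $\varepsilon$. So the conclusion of Theorem 1 also holds for $\hat C-\Sigma$.

Let $\mathcal B$ be the set of perturbations of $\Sigma$ on whose correlation matrix $\mathcal A$ fails. It is bounded away from 0 by Proposition 1, so $V_{\mathcal A}<\infty$.

If $xx^\top\in\partial\mathcal B$, two merge costs tie during the run on $R(x)$. For Single Linkage this equates two of the $d_{ij}$. For the other algorithms, $D(A,B)$ is a linear form in the $d_{ij}$ whose positive coefficients are exactly those on $A\times B$. A tie is thus always one of finitely many nontrivial linear relations among the analytic functions $1-R_{ij}(x)$, $i<j$. These functions are linearly independent, because $\partial_i\partial_jR_{kl}(0)$ is 1 if $\{k,l\}=\{i,j\}$ and 0 otherwise. Ties therefore have Lebesgue measure zero, and $\mathcal B$ is admissible.

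Finally, the first merge is wrong if $x_i,x_j$ are large and positive for two assets in different blocks and all other coordinates are small. So $V_{\mathcal A}>0$. $\square$

### 4.3 A growing number of assets

For $\eta>0$, call day $t$ *loud* if $W_t>\eta T/\log N$, and let $H$ be the set of loud days.

**Lemma 4.** *For each $\varepsilon\in(0,1)$ there is $\eta_0>0$ such that, for fixed $\eta\le\eta_0$ and $j\ge1$, uniformly in $N$,*
$$\mathbf P\Big(|H|\le j,\ \Big\|\hat C-\Sigma-T^{-1}\sum_{t\in H}X^t(X^t)^\top\Big\|_\infty>\varepsilon\Big)=O(T^{1-\alpha}).$$

*Proof.* By Theorem 1 and a union bound, outside an event of probability $O(T^{1-\alpha})$ we have $|\sum_tW_t-T|\le\varepsilon T/8$ and $\max_tW_t\le\varepsilon T/(8j)$. If $|H|\le j$, the weights of the other days then sum to within $\varepsilon T/4$ of $T$. Let $W'$ be the largest of these weights, so that $1/2\le W'\le\eta T/\log N$.

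Condition on all the weights. Each $\bar X_i$ is Gaussian with variance at most $2/T$. Bernstein's inequality applies to $\sum_{t\notin H}W_t(G_i^tG_k^t-\Sigma_{ik})$, and $\sum_{t\notin H}W_t^2\le2TW'$. So the conditional probability of the event is at most $4N^2\exp(-2cT/W')$ for some $c=c(\varepsilon)>0$.

For $\eta\le c/2$, this is at most $4\sum_t\exp(-cT/W_t)$. The expectation of that sum is $4T(1+cT/(\alpha-1))^{-\alpha}=O(T^{1-\alpha})$. $\square$

**Theorem 3 (Joint asymptotics).** *Put $q=c_\nu(\kappa\log N)^\alpha\,T^{1-\alpha}$ and fix $q_0>0$. As $N\to\infty$, uniformly over all $T$ with $q\le q_0$,*
$$p_{\rm Single}(N,T)\sim1-\exp(-q),\qquad p_{\rm Average}(N,T)=O(T^{1-\alpha}+q^2).$$

*Proof.* For fixed $\eta$ we have $\mathbf P(|H|\ge j)\le(Cq)^j/j!$. Note also that $T^{1-\alpha}=o(q)$. Outside the exceptional event of Lemma 4 with $\varepsilon$ small, both algorithms succeed when $H$ is empty, by Proposition 1.

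*Average Linkage.* Two or more loud days occur with probability $O(q^2)$. Suppose that $H=\{t\}$ and put $x=X^t/\sqrt T$. By Lemma 4 we may write $\hat C=\Sigma+xx^\top+\Xi$, with $\|\Xi\|_\infty\le\varepsilon'$ for a constant $\varepsilon'$ of our choice. Then
$$\hat R_{ik}=\frac{R_{ik}(x)+\Xi_{ik}u_iu_k}{\sqrt{(1+\Xi_{ii}u_i^2)(1+\Xi_{kk}u_k^2)}}=R_{ik}(x)+O\big(\varepsilon'(u_i^2+u_k^2)\big).$$
Since $1-R_{ik}(x)\ge\sigma^2(u_i^2+u_k^2)/2$, the distances have relative error $O(\varepsilon')$.

By Proposition 2 and Lemma 3, failure then requires that $W_t(1+\|F^t\|_\infty)^2>s_0T$, or that $\mathcal G$ fails on the loud day. Summed over $t$, these events have probabilities $O(T^{1-\alpha})$ and $O(qN^{-c})=O(T^{1-\alpha})$.

*Single Linkage.* Put
$$S=\frac{2\sigma^2\log N}{T}\max_tW_t,\qquad S_*=\frac\beta{\sigma^2},\qquad g(S)=\frac{\rho_0+S}{1+S}.$$
The function $g$ is increasing and $g(S_*)=\rho$. Since $q\le q_0$ forces $T/\log N\to\infty$, we have for each fixed $z>0$
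$$\mathbf P(S>zS_*)\sim1-\exp(-qz^{-\alpha}),\qquad\mathbf P(S>zS_*)\le qz^{-\alpha}.\tag{10}$$

Fix a small $\theta>0$. Take $\varepsilon$ small relative to $\theta$, and $\eta\le\min(\eta_0,1/\kappa)$, so that $S\le S_*$ when $H$ is empty. Outside an event of probability at most $\theta q$, both $|H|$ and $S$ are bounded by constants. Condition on such weights, with $H\ne\emptyset$. Since $\mathbf P(H\ne\emptyset)=O(q)$, events of uniformly vanishing conditional probability contribute $o(q)$.

Put $x_i=(X_i^t/\sqrt T)_{t\in H}\in\mathbb R^H$. By Lemma 4 we may assume that
$$\hat R_{ik}=\frac{\Sigma_{ik}+\langle x_i,x_k\rangle}{\sqrt{(1+|x_i|^2)(1+|x_k|^2)}}+O(\varepsilon).$$

A sample of $n$ standard Gaussian vectors in fixed dimension, divided by $\sqrt{2\log n}$, converges in probability to the unit ball in Hausdorff distance. This classical fact holds because any open ball inside the unit ball has probability at least $n^{-1+c}$, while the complement of a larger concentric ball has probability at most $n^{-1-c}$. So, with conditional probability $1-o(1)$, the $x_i$ of each block are within Hausdorff distance $o(1)$ of one solid ellipsoid. It is centered at 0 and its largest semi-axis is $\sqrt S$.

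Suppose that $S\le(1-\theta)S_*$. By the Cauchy–Schwarz inequality, correlations between blocks are at most $g(S)+O(\varepsilon)+o(1)$. Each block is connected by steps with $|x_i-x_k|=o(1)$, along which $\hat R_{ik}\ge\rho-O(\varepsilon)-o(1)$. Single Linkage succeeds.

Suppose that $S\ge(1+\theta)S_*$. Two blocks with correlation $\rho_0$ have assets near the same tip of the ellipsoid, and their sample correlation is at least $g(S)-O(\varepsilon)-o(1)$. An asset with $x_i=o(1)$ has all its correlations at most $\rho+O(\varepsilon)+o(1)$. It is still a singleton when the two blocks become linked, so Single Linkage fails.

The result follows from (10) on letting $\theta\to0$. $\square$

### 4.4 Comparison of the three algorithms

**Theorem 4 (Dependence on the number of assets).** *As $N\to\infty$,*
$$V_{\rm Single}\sim\Big(\frac{2(1-\rho)^2}{\rho-\rho_0}\log N\Big)^{\nu/2},$$
*while $V_{\rm Average}$ and $V_{\rm Ward}$ stay between two positive constants.*

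*Proof.* The first claim follows from Theorem 2 and the uniformity in $T$ of Theorem 3.

*Upper bounds.* Let $\mathcal A$ be Average Linkage or the Ward method. On $\mathcal G$, Propositions 2 and 3 show that failure on $R(\sqrt s\,G)$ requires $s>s_0(1+\|F\|_\infty)^{-2}$. Off $\mathcal G$, Proposition 1 and (1) show that it requires $2\sqrt s\,\|G\|_\infty>\varepsilon_0$. Hence
$$V_{\mathcal A}\le s_0^{-\alpha}\,\mathbf E(1+\|F\|_\infty)^\nu+(2/\varepsilon_0)^\nu\,\mathbf E\big[\|G\|_\infty^\nu\mathbf 1_{\mathcal G^c}\big].$$
The last term is $O((\log N)^\alpha N^{-c/2})$ by the Cauchy–Schwarz inequality.

*Lower bounds.* It is enough to find a constant $s_1$ such that, for large $N$, both algorithms fail for all $s\in[s_1,2s_1]$ on the event $\mathcal G\cap\{\|F\|_\infty\le1\}$.

On this event, each block has a fraction bounded below of values of each sign. For $z\ge1$, the fraction with $0\le x_i\le z$ is $O(z/\sqrt s)$. Since $u_i\le\min(1,1/x_i)$ for positive values, a dyadic sum shows that the mean of $u_i$ over the positive values of a block is $O(\zeta)$, where $\zeta=s^{-1/2}\log s$. The same holds for $1-v_i\le u_i$.

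Suppose that Average Linkage succeeds. Its first merge of opposite signs costs at least $\sigma^2$. Just before that merge, all clusters are pure and one-signed, and all costs are at least $\sigma^2$. The mean distance between the positive values of two blocks is a weighted mean of these costs. But this mean is $O(\zeta)$, a contradiction for large $s_1$.

Suppose that the Ward method succeeds, so that it acts on each block separately until all blocks are complete. Fix $\varepsilon$ as in Lemma 2. For large $s_1$, the density of the values varies by a factor less than 6 on $[1,2]$. For large $N$, this interval is then regular in every block, with intensity of order $N/\sqrt s$.

By Lemma 2, there is a height $h\asymp N/\sqrt s$ at which no block is complete and the top cluster of each block has only positive values. Two such top clusters satisfy $\Delta(A,B)=O(\zeta^2)$, while $r(A),r(B)\ge(h-1)/N\ge c/\sqrt s$. For large $s_1$ this gives $D(A,B)<h$, so they would have merged earlier. $\square$

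### 4.5 How long is enough?

Let $T_{\mathcal A}(\delta)$ be the least length from which the failure probability stays at most $\delta$. For fixed $N$, Theorem 2 gives
$$T_{\mathcal A}(\delta)\sim(c_\nu V_{\mathcal A}/\delta)^{2/(\nu-2)}\qquad\text{as }\delta\to0 .$$
By Theorem 4, for large $N$,
$$\lim_{\delta\to0}\frac{T_{\rm Single}(\delta)}{T_{\rm Average}(\delta)}\asymp\lim_{\delta\to0}\frac{T_{\rm Single}(\delta)}{T_{\rm Ward}(\delta)}\asymp(\log N)^{\nu/(\nu-2)} .$$

For $\nu=3$, halving a small risk of error takes four times as many days with any of the three algorithms. For $\nu=3$, fixed $\delta\in(0,1)$ and $N\to\infty$, Theorem 3 gives the explicit length
$$T_{\rm Single}(\delta)\sim\frac{16\,(1-\rho)^6}{9\pi\,(\rho-\rho_0)^3}\cdot\frac{(\log N)^3}{\log^2(1-\delta)} .$$
The leading constant depends on $\delta$, so there is no sharp critical length.

## 5 Discussion

In the Student model, the convergence rate of Pearson-based clustering is set by how the algorithm handles a single day. Condition (S1) implies the success of Single Linkage, so it fails with probability at least $p_{\rm Single}$. No argument that passes through (S1), however sharp its concentration inequality, can therefore give the dimension-free bounds of Theorem 4.

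Large blocks are essential to these bounds. Suppose instead that the blocks are independent and of a fixed size at least 2, and take $s\in[C,2C]/\log N$ with $C$ large. With high probability, there are two blocks in which one asset has $Z_i\ge\sqrt{\log N}$ while the factor and the other noise terms are at most 1 in absolute value. These two assets have correlation near 1 with each other and near 0 with their own blocks. All three algorithms then fail, and all three constants are at least of order $(\log N)^{\nu/2}$.

Several questions remain open:

- Our bound for the Ward method takes $T\to\infty$ first, and our joint bound for Average Linkage gives up when two loud days occur. We do not know whether $T=O(\log N)$ suffices for either algorithm at a fixed confidence level.
- The constants for Average Linkage and the Ward method are not explicit. They do not rank these two algorithms, and they give no numerical guarantee at the size $N=265$ simulated in [Marti et al., 2016a].
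- We assumed a common correlation inside the blocks and studied only the finest partition of the HCBM. Unequal correlations and the upper levels of the hierarchy remain to be treated.
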